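\documentclass[preprint,12pt]{elsarticle}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{Long-lived memory and reliable computation in a Poisson-driven neuron
with a bounded number of delayed inhibitory feedback lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neuron with threshold at least 2 is driven by a Poisson stream and is reset
by its own spikes through $m$ delay lines, each able to carry any number of
impulses. We ask how long it can remember its past when the longest delay,
$\Delta$, grows while $m$ and the input intensity $\lambda$ stay fixed. For a
class of models that includes the binding neuron and the leaky
integrate-and-fire neuron, and for any $\lambda>0$, we prove that a large but
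fixed $m$ is enough for fault-tolerant operation. With suitably chosen delays
and a suitable initial stimulation, the neuron keeps of order $\Delta^{1/3}$
bits for a time $\exp(\kappa\Delta^{1/3})$, $\kappa>0$, with failure
probability at most $\exp(-\kappa\Delta^{1/3})$. It can also process these bits
as any prescribed finite automaton with a circular tape would, with $m$
depending on the automaton. No external clock is used. In contrast, a binding
neuron with memory duration $\tau$ and $(m+1)\lambda\tau<1$ forgets its initial
state in time $O(\Delta\ln\Delta)$, whatever the delays. For the delays
constructed here, a single binding neuron therefore passes from fast forgetting
to long-lived memory as its input intensity is raised.
\end{abstract}

\begin{keyword}
Inhibitory neuron \sep Delayed feedback \sep Poisson process \sep
Memory time \sep Fault-tolerant computation \sep Toom contours
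\end{keyword}
\end{frontmatter}

\section{Introduction}\label{intro}

The firing statistics of a neuron depends on the network around it, and for a
large network this dependence is seldom open to exact analysis. One way forward
is to study the smallest recurrent circuit: a neuron that inhibits itself
through a delayed connection. Such connections exist in cortical interneurons
\cite{Bacci}. Vidybida and Kravchuk \cite{VK} found the exact interspike
interval density of a Poisson-driven binding neuron with threshold 2 and one
short inhibitory feedback line, and showed that the line changes this density
qualitatively. The output was later shown to be non-Markovian \cite{KV}, and
the calculation was extended to other neuronal models and to renewal input
\cite{VS,SV}. In these papers there is one line, and it carries one impulse at
a time.

How much of the behavior of a large network can self-inhibition produce? A
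demanding test is the ability to keep and process information in spite of
noise. This ability is usually obtained by adding elements. It is so in
von~Neumann's circuits \cite{Neumann}, in Toom's automata \cite{Toom} and the
reliable computers built on them \cite{GR,BS}, in the one-dimensional automaton
of G\'acs \cite{Gacs01}, and in networks of noisy spiking neurons
\cite{Maass}.

It is also known that delays can stand in for space \cite{GP,YG}, and that a
delayed loop can make a neuron multistable \cite{Foss}. A deep network can be
folded into one unit whose feedback loops are modulated from outside
\cite{Stelzer}, and a related architecture has been proposed for a spiking unit
\cite{Cai}. Magen, Joshi and Vardi \cite{MJV} proved that one threshold unit
fed with its own past outputs simulates any threshold circuit. Their unit is
deterministic, works in discrete time, and has a weight vector that grows with
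the circuit.

In this paper, the neuron, the intensity of its Poisson input and the number of
its feedback lines are all held fixed. Only the delays are allowed to grow. We
prove that this is enough for reliable memory and computation, over a time that
is exponential in the cube root of the longest delay
(Theorem~\ref{main}). The neuron must have threshold at least 2, the number of
lines is large, the delays are specially chosen, and the data are written by an
initial stimulation. Unlike in \cite{VK}, a line may carry many impulses at
once. We also prove that a weakly stimulated binding neuron forgets quickly for
every choice of delays (Theorem~\ref{mem}).

The main difficulty has no counterpart in a cellular automaton. The neuron
works in continuous time and has no clock, so nothing marks where one stored
bit ends and the next begins. Noise blurs these boundaries, and the neuron
itself has to keep them sharp. The mechanism by which it does so is the
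principal new element of the proof.

\section{Methods}
\subsection{Neuron without feedback}

The neuron receives excitatory input impulses from a Poisson stream. It can
also receive inhibitory impulses. We assume the following.
\begin{itemize}
\item[C1.] The neuron fires only at the moments of input impulses.
\item[C2.] After an inhibitory impulse, at least two input impulses are needed
to trigger it.
\item[C3.] There are $N_0$ and $\tau_0>0$ such that the neuron fires during any
interval of length $\tau_0$ that contains at least $N_0$ input impulses and no
inhibitory impulse.
\end{itemize}

Both models of \cite{VK} are of this kind. The binding neuron (BN) stores each
input impulse for a time $\tau$. When it holds $N_0\ge2$ impulses, it fires and
becomes empty. An inhibitory impulse empties it as well. Here C3 holds for any
$\tau_0<\tau$.

In the leaky integrate-and-fire (LIF) neuron, an input impulse raises the
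voltage by $y_0$, and the voltage decays with time constant $\tau_M$. The
neuron fires when the voltage exceeds $V_0$, where $V_0\ge y_0$. Spikes and
inhibitory impulses reset the voltage to zero. Here C3 holds whenever
$N_0y_0e^{-\tau_0/\tau_M}>V_0$.

\subsection{Feedback lines action}\label{lines}

There are $m$ lines with fixed delays $\Delta_1,\dots,\Delta_m$, the longest of
which is denoted by $\Delta$. A spike fired at time $t$ returns to the neuron
as an inhibitory impulse at each of the times $t+\Delta_i$. Every spike enters
every line.

For a constant input intensity $\lambda$, define the \emph{memory time}
$T_{\rm mem}$ as the infimum of those $t$ for which the following holds: for
any two states of the neuron and the lines at time 0, the distributions of the
output after time $t$ are at total variation distance at most $1/2$.

As a model of computation we take a finite alphabet $\Sigma$, a map
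$F:\Sigma\times\Sigma\to\Sigma$, and the recurrence
\begin{equation}\label{machine}
\xi_n=F(\xi_{n-1},\xi_{n-q}),\qquad n=0,1,\dots
\end{equation}
It turns an initial word $W_{-1}$ into words $W_0,W_1,\dots$, where
$W_k=(\xi_{kq},\dots,\xi_{kq+q-1})$. A symbol can hold both a tape letter and
the state of a finite control. So (\ref{machine}) describes any finite
automaton that sweeps a circular tape of $q$ cells. The choice
$F(\xi,\xi')=\xi'$ simply stores the initial word.

\subsection{Derivation outline}

We first group the lines into bundles and divide time into bins. Apart from
rare faults, the neuron then fires in a bin unless it has fired in one of
certain earlier bins (Sec.~\ref{bins}). The fault probability is small, but it
does not decrease as $q$ grows.

Each bit of (\ref{machine}) is represented by the presence or absence of a long
burst of spikes (Secs.~\ref{pattern}, \ref{delays}). Sidon sets let a delay
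address one particular pair of bursts. They are used for a similar purpose in
\cite{MJV}.

Each connection between bursts is made three times, with slightly different
delays. The differences are on two scales, which act as two spatial dimensions,
as in \cite{YG}. In this plane the three delays form a triangle, and Toom's
argument \cite{Toom} shows that damage caused by faults stays sparse
(Sec.~\ref{faults}). We use this by tracing a supposed error backward in time,
as in the game description of noisy automata in \cite{HMM}.

These steps keep the interiors of the bursts correct, but they let the edges
blur at a constant speed (Sec.~\ref{drift}). To stop this, all edges are copied
from one master edge. The master edge is corrected by an auxiliary copy, in
which activity is made to spread and which is erased at regular intervals. A
pursuit argument shows that the width of the blurred zone then stays bounded
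(Sec.~\ref{sharp}).

Throughout Sec.~\ref{calc}, the neuron, the map $F$ and numbers
$0<\lambda_1\le\lambda_2$ are fixed, the input intensity lies in
$[\lambda_1;\lambda_2]$, and $q$ is sufficiently large.

\section{Main calculation}\label{calc}
\subsection{Reduction to time bins}\label{bins}

Choose $\ell>0$ and $h>0$ with $\ell/h$ an integer. The \emph{bin}
$z\in\mathbb Z$ is the interval $[z\ell;(z+1)\ell[$. It is \emph{active} if it
contains an output spike, and \emph{silent} otherwise.

The \emph{bundle} with integer \emph{lag} $d\ge3$ consists of the lines with
delays $d\ell+jh$, where $j\in\mathbb Z$ and $|jh|\le\ell$. Our feedback
consists of the bundles whose lags lie in a finite set $\mathcal D$, so
\begin{equation}\label{m}
m\le|\mathcal D|\,(2\ell/h+1).
\end{equation}
A \emph{step} is a number $d+e$ with $d\in\mathcal D$ and $e\in\{-1,0,1\}$.

A bin is \emph{faulty} in either of two cases:
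\begin{itemize}
\item it contains an impulse of the Poisson stream that follows another one by
at most $h$;
\item it has no subinterval of length $\tau_0$ with at least $N_0$ impulses of
the stream.
\end{itemize}
Let $p_0>0$ be the probability that a Poisson variable with mean
$\lambda_1\tau_0$ is at least $N_0$. A bin is faulty with probability at most
\begin{equation}\label{eps}
\varepsilon=\lambda_2^2\,\ell h+(1-p_0)^{\lfloor\ell/\tau_0\rfloor}.
\end{equation}
This can be made as small as we wish by choosing first $\ell$ and then $h$.

Before time 0, the stream will be admitted to the neuron only in some bins, in
order to write the initial word. Faults always refer to the whole stream.

\begin{lemma}\label{rule}
Let the bin $z$ not be faulty.
\begin{itemize}
\item[(a)] If $z$ is active, then $z-d$ is silent for every $d\in\mathcal D$.
\item[(b)] If $z$ is silent and the stream is admitted in it, then $z-s$ is
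active for some step $s$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $z-d$ is active. Then every moment of the bin $z$ is preceded
within time $h$ by an inhibitory impulse from the bundle $d$. By C1 and C2, a
spike in $z$ would make $z$ faulty.

(b) By C3, some inhibitory impulse arrives in $z$. If it came through the
bundle $d$, it was fired in one of the bins $z-d-e$ with $|e|\le1$.
\end{proof}

\subsection{Pattern of bursts}\label{pattern}

Append to $\xi_n$ a marker bit, equal to 1 exactly when $n\equiv-1\pmod q$. The
extended symbols obey a recurrence of the form (\ref{machine}) with a map that
does not depend on $q$, since the marker is just copied from place $n-q$. Code
them in binary, and compute this map by a feed-forward circuit of NOR gates.
Put two inverters before each output, so that the output gates have only
internal gates as inputs.

Add four more gates, $y$, $w$, $\bar y$, $\bar w$. The gates $y,\bar y,\bar w$
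have no inputs. The only input of $w$ is the previous value of the marker.

We now have a finite set $U$ of gates, each of which is on or off in every
\emph{period} $n$. An input of a gate $v$ is a pair $(u,k)$ with $u\ne v$ and
$k\in\{0,1,q\}$, and it refers to the gate $u$ taken $k$ periods earlier. For
$n\ge0$, a gate is on exactly when all its inputs are off. For $n<0$, let the
internal gates be off, and let the output gates show the initial word with its
markers, repeated with period $q$. In all periods $y,\bar y,\bar w$ are on, and
\begin{equation}\label{woff}
w\ \text{is off in period}\ n\quad\Longleftrightarrow\quad q\ \text{divides}\ n.
\end{equation}
In no period is a gate on together with one of its inputs.

List the gates as $y,w,\bar y,\bar w$, followed by the circuit in its
feed-forward order. Give the $j$th gate the number $\theta=10\cdot4^j$, and put
$P=10\cdot4^{|U|+1}$. Base 4 expansion gives the Sidon property:
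\begin{equation}\label{sidon}
\text{a sum of at most three $\theta$'s, taken mod $P$, determines its terms.}
\end{equation}
In particular, for $u\ne v$, the residue of $\theta_v-\theta_u$ determines the
ordered pair $(u,v)$.

The \emph{slot} of the gate $v$ in period $n$ has center $c=nP+\theta_v$, left
edge $c-1$ and right edge $c+1$. If the gate is on, the slot is called a
\emph{burst}. Let $C$ be the set of centers of bursts. One unit of this scale
will correspond to $H$ bins, where
\begin{equation}\label{scales}
\begin{gathered}
L=\lfloor q/4\rfloor,\qquad \nu=25L,\qquad \delta=500PL^2,\\
H=500\,\delta,\qquad E=qPH.
\end{gathered}
\end{equation}
Thus $q$ periods take $E$ bins. Note that
\begin{equation}\label{budget}
(4qP+1)\,\nu\le\delta .
\end{equation}

\subsection{Choice of the delays}\label{delays}

For $x\in\mathbb Z^2$ write $\langle x\rangle=x_1+Lx_2$, and let
\[
\sigma_1=(1,0),\qquad\sigma_2=(0,1),\qquad\sigma_3=(-1,-1).
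\]
A \emph{move} is a pair of integers $(a,o)$, where $o$ is called its
\emph{offset}. Each move contributes three lags to $\mathcal D$:
\begin{equation}\label{lag}
d_i(a,o)=aH+o+20\langle\sigma_i\rangle,\qquad i=1,2,3.
\end{equation}
There are three kinds of moves.

\emph{Background moves} are the pairs $(a,0)$ with $1\le a\le P$, where $a$ is
at distance at least 3 from every number $\theta_v-\theta_u+kP$ with $u,v\in U$
and $k\in\mathbb Z$. The case $u=v$ is included.

\emph{Logic moves} are the pairs $(kP+\theta_v-\theta_u+i,\,0)$, where $(u,k)$
is an input of $v$ and $|i|\le1$.

\emph{Link moves} come from the links in Table~\ref{tab}. A link leads to an
edge of a slot of its target gate. It starts at the opposite edge of the latest
earlier slot of its source gate. Its moves are the pairs $(a,o)$, where $a$ is
the distance between the two edges and $o$ is any of the listed offsets. In the
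table,
\[
O=\{x_1+Lx_2+L^2x_3:\ |x_1|\le3,\ |x_2|\le1,\ x_3\in\{0,1\}\}.
\]
Every edge has a link with offset 0 from one of the gates $y,\bar y,\bar w$,
which are always on.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Target & Source & Offsets\\
\hline
left edge of $w$ & right edge of $\bar w$ & $0$\\
left edge of $\bar y$ & right edge of $y$ & $0$\\
left edge of any other gate & right edge of $\bar y$ & $0$\\
right edge of $y$ & left edge of $\bar w$ & $0$\\
right edge of $\bar y$ & left edge of $y$ & $0$\\
right edge of $\bar y$ & left edge of $w$ & $5\delta$\\
right edge of $\bar w$ & left edge of $y$ & all of $O$\\
right edge of $\bar w$ & left edge of $w$ & all of $O$\\
right edge of any other gate & left edge of $y$ & $0$\\
\hline
\end{tabular}
\caption{\label{tab}The links. The master edge circulates through $y$ and
$\bar y$, and its auxiliary copy through $w$ and $\bar w$.}
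\end{table}

The number of moves does not depend on $q$. Every step lies between $H$ and
$2E$ and has the form
\begin{equation}\label{step}
\begin{gathered}
s=aH+o^*+\langle x\rangle,\qquad o^*\in\{0,L^2,5\delta\},\\
|x_1|,|x_2|\le24,\qquad|\langle x\rangle|\le\nu .
\end{gathered}
\end{equation}
Here $o^*\ne0$ occurs only for links into right edges. The longest delay is
$\Delta=E\ell\,(1+O(1/q))$, which is of order $q^3$.

\begin{lemma}\label{geom}
\mbox{}
\begin{itemize}
\item[(a)] For $c,c'\in C$ and any move $(a,o)$, one has $|c-a-c'|\ge2$. If
$c-a-c'=2$, the move belongs to a link from the right edge of $c'$ to the left
edge of $c$. If $c-a-c'=-2$, it belongs to a link from the left edge of $c'$ to
the right edge of $c$.
\item[(b)] If an integer $j\ge0$ is at distance at least 2 from $C$, then
$j-a\in C$ for some move $(a,0)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a background move, $|c-a-c'|\ge3$ by definition. Any other move has
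$a=kP+\theta_v-\theta_u+i$ with $u\ne v$ and $|i|\le2$. If $|c-a-c'|\le2$, then
$c-c'=kP+\theta_v-\theta_u$, because both sides are multiples of 10. By
(\ref{sidon}), $c$ is a slot of $v$, and $c'$ is the slot of $u$ taken $k$
periods earlier. For a logic move this is impossible, since a gate and its
input are never both on. For a link move it is the asserted situation.

(b) Suppose first that $j$ is within 2 of the center $c$ of a slot. The period
of this slot is nonnegative. If $j=c\pm2$, use a link with offset 0 into the
edge $c\pm1$ from a gate that is always on. If $|j-c|\le1$, the slot is not a
burst, so one of its inputs is on. Use the corresponding logic move with
$i=j-c$.

Otherwise, for $b\in\{y,\bar y,\bar w\}$, take $a_b\in[1;P]$ with
$a_b\equiv j-\theta_b\pmod P$. Then $j-a_b\in C$. Suppose that none of the three
pairs $(a_b,0)$ is a background move. Then the multiple $j'$ of 10 nearest to
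$j$ satisfies $|j-j'|\le2$, and
\[
j'\equiv\theta_b+\theta_{v_b}-\theta_{u_b}\pmod P
\]
for some gates $u_b,v_b$. By (\ref{sidon}), the formal sum $b+v_b-u_b$ is the
same for all three $b$. If $u_b\ne b$, this sum has a positive coefficient at
$b$. It has at most two positive coefficients, so $u_b=b$ for some $b$. Then
$j'$ is the center of a slot, which was excluded.
\end{proof}

\subsection{Spread of faults}\label{faults}

The stimulation starts at the bin $-2E$. Earlier bins are silent and are
declared not faulty. Call a bin $z$ \emph{marked} if $z$, or some $z-d$ with
$d\in\mathcal D$, is faulty.

The \emph{bad} bins form the smallest set that contains all marked bins and has
the following property. If there is a move $(a,o)$ such that, for each
$i=1,2,3$, the bin $z-d_i(a,o)-s_i$ is bad for some step $s_i$, then $z$ is
bad. This set depends on the faults only.

A bin is \emph{good} if it is not bad. A bin $z$ is \emph{safe} if it is not
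faulty and $z-s$ is good for every step $s$. By these definitions, a good bin is
not faulty, and
\begin{equation}\label{choice}
z\ \text{good}\ \Longrightarrow\
\text{for each move $(a,o)$, some}\ z-d_i(a,o)\ \text{is safe}.
\end{equation}

Together with Lemma~\ref{rule}, this lets us go backward in time without
meeting a fault. From a good active bin we can pass to a safe silent bin by a
move of our choice. From a safe silent bin in which the stream is admitted, we
can pass to a good active bin, but the step is imposed on us.

Regard two bins as adjacent if they differ by a step or by 1. A bin is
\emph{clear} if there is no bad bin within distance 3 of it in this graph. All
bins within distance 2 of a clear bin are both good and safe.

\begin{lemma}\label{sparse}
There is $\varepsilon_0>0$, depending only on $\Sigma$ and $F$, such that for
$\varepsilon\le\varepsilon_0$ and large $q$ the following holds with
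probability at least $1-e^{-q/1000}$. Let $S$ be any set of at least $L$ bins in
$[-2E;e^{q/1000}]$ that is either
\begin{itemize}
\item a run of consecutive bins, or
\item a sequence $z_0>\dots>z_j$ whose consecutive differences are steps, with
$z_0-z_j\le E$.
\end{itemize}
Then at most $10^{-4}|S|$ bins of $S$ are not clear.
\end{lemma}

The proof is given in the Appendix. We now fix $\ell$ and $h$ so that
$\varepsilon\le\varepsilon_0$. By (\ref{m}), this bounds the number of lines
independently of $q$. For the rest of Sec.~\ref{calc} we assume the event of
Lemma~\ref{sparse}. No further probabilistic argument is needed.

\subsection{Drift of the burst edges}\label{drift}

The pattern of bursts may be shifted in time by an amount that is known only to
lie in an interval $[f;g]$. Relative to this interval, we make two definitions.
\begin{itemize}
\item A \emph{false spike} is a good active bin that lies outside all the
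intervals $[(c-1)H+f;\,(c+1)H+g]$, $c\in C$.
\item A \emph{false gap} is a safe silent bin that lies in one of the intervals
$](c-1)H+g;\,(c+1)H+f[$, $c\in C$.
\end{itemize}
In either case the bin is called \emph{wrong} for $[f;g]$. Enlarging the
interval can only reduce the set of wrong bins.

\begin{lemma}\label{back}
Let $0\le g-f<H-2\nu$.
\begin{itemize}
\item[(a)] If $z\ge f$ is a false spike for $[f-\nu;g+\nu]$, then $z-s$ is a
false gap for $[f;g]$, for some step $s$.
\item[(b)] If $z$ is a false gap for $[f-\nu;g+\nu]$ and the stream is admitted
in $z$, then $z-s$ is a false spike for $[f;g]$, for some step $s$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The segment with ends $(z-g-\nu)/H$ and $(z-f+\nu)/H$ is shorter than 1 and
meets no $[c-1;c+1]$ with $c\in C$. Points of $C$ are at least 10 apart. So the
segment lies in $]j-1;j+1[$ for some integer $j\ge0$ at distance at least 2
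from $C$. Take the move $(a,0)$ of Lemma~\ref{geom}(b). By (\ref{choice}), some
$z'=z-d_i(a,0)$ is safe, and by Lemma~\ref{rule}(a) it is silent. Since
$|z'-(z-aH)|\le\nu$, it is a false gap in the burst $j-a$.

(b) Let $z$ lie in the burst $c$. Lemma~\ref{rule}(b) gives an active bin
$z'=z-s$, which is good because $z$ is safe. By (\ref{step}),
\[
(c-a-1)H+g-o^*<z'<(c-a+1)H+f .
\]
Suppose that $z'$ is not a false spike, so that
$(c'-1)H+f\le z'\le(c'+1)H+g$ for some $c'\in C$. Then
\[
-2<c-a-c'<2+o^*/H<3 .
\]
By Lemma~\ref{geom}(a), $c-a-c'=2$, and the move belongs to a link into a left
edge. For such a link $o^*=0$, which contradicts the middle inequality.
\end{proof}

We say that \emph{stage $k$ holds with phase $f$} if no bin in $[Z-2E;Z[$ is
wrong for $[f;g]$, where
\[
Z=4kE+f,\qquad g=f+10\delta .
\]

\begin{lemma}\label{rough}
If stage $k$ holds with phase $f$, and $Z\ge0$, then no bin in
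$[Z-2E;\,Z+4E+H[$ is wrong for $[f-\delta;g+\delta]$.
\end{lemma}

\begin{proof}
Starting from such a bin, apply Lemma~\ref{back} until a bin in $[Z-2E;Z[$ is
reached. Steps lie between $H$ and $2E$, so this takes at most $4qP+1$ steps.
By (\ref{budget}), the bin reached is wrong for $[f;g]$, a contradiction.
\end{proof}

\subsection{Sharpening of the burst edges}\label{sharp}

Lemma~\ref{rough} alone lets the interval widen by $2\delta$ per stage, and the
pattern could then be lost after a bounded number of stages. We now show that
the interval only moves.

\begin{proposition}\label{stage}
If stage $k$ holds with phase $f$, and $0\le Z\le e^{q/1000}-5E$, then stage
$k+1$ holds with phase $f+\delta$ or with phase $f-\delta$.
\end{proposition}

Assume the hypotheses of the proposition. Count periods from $4kq$, so that the
periods of interest are $0,\dots,4q-1$.

Let $p$ be an edge of a burst in one of these periods. We say that the bin
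$pH+\zeta$ has \emph{position} $\zeta$ at this edge. Among the bins with
$|\zeta-f|\le100\delta$, we single out two kinds of \emph{witnesses}:
\begin{center}
\begin{tabular}{lll}
\hline
 & at a left edge & at a right edge\\
\hline
early witness & good and active & safe and silent\\
late witness & safe and silent & good and active\\
\hline
\end{tabular}
\end{center}
An early witness indicates that the edge has already passed, and a late witness
that it has not. By Lemma~\ref{rough},
\begin{equation}\label{bounds}
\zeta\ge f-\delta\ \text{ for early witnesses},\qquad
\zeta\le g+\delta\ \text{ for late witnesses}.
\end{equation}

\begin{lemma}\label{trace}
Let $z$ be a witness with $|\zeta-f|\le50\delta$, at an edge in one of the
periods $1,\dots,4q-1$.
\begin{itemize}
\item[(a)] Let $z$ be active. Take any link into this edge whose source is a
burst, and any move $(a,o)$ of this link. Then each safe bin $z-d_i(a,o)$ is a
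witness of the same kind at the source edge. At least one such bin exists.
\item[(b)] Let $z$ be silent. Then there is a link into this edge whose source
is a burst, and a step $s$ of this link, such that $z-s$ is a witness of the
same kind at the source edge.
\end{itemize}
In both cases the new position is $\zeta-o^*-\langle x\rangle$, in the notation
of (\ref{step}).
\end{lemma}

\begin{proof}
A link joins a left edge and a right edge. So (a) follows from (\ref{choice})
and Lemma~\ref{rule}(a).

For (b), let the edge be $p=c\pm1$. Lemma~\ref{rule}(b) gives a good active bin
$z-s=(p-a)H+\zeta'$ with $|\zeta'-f|\le56\delta$. It is not a false spike for
$[f-\delta;g+\delta]$. Since $H=500\delta$, it follows that $|p-a-c'|\le1$ for
some $c'\in C$. By Lemma~\ref{geom}(a), the move belongs to a link from the
opposite edge of $c'$ to $p$.
\end{proof}

\begin{lemma}\label{chase}
The left edge of $y$ in period $q$ cannot have both an early witness with
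position at most $f+2\delta$ and a late witness with position at least
$g-2\delta$.
\end{lemma}

\begin{proof}
Suppose that both exist. We trace them backward by Lemma~\ref{trace} and bring
them to the same bin. Each trace has fewer than $2q$ steps, so the terms
$\langle x\rangle$ change its position by at most $\delta$ in total.

\emph{The early witness stays with $y$ and $\bar y$.} From the left edge of $y$
in period $n$, it passes to the right edge of $\bar y$ in period $n-1$. From
there it passes to the left edge of $y$ or of $w$ in period $n-1$. The link from
$w$ has offset $5\delta$, and would give a position at most $f-2\delta$,
contrary to (\ref{bounds}). So the witness returns to $y$, and its position
stays in $[f-\delta;f+3\delta]$.

\emph{The late witness can be sent to $w$.} Its first step is imposed, and
leads to the right edge of $\bar y$ in period $q-1$. There it is active, and we
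choose the link from $w$. This is allowed by (\ref{woff}).

In period $q-1$ we now have an early witness with position $\zeta$ at the left
edge of $y$, and a late witness with position $\zeta'$ at the left edge of $w$.
They satisfy
\[
\zeta'-\zeta\ge(g-7\delta-2\nu)-(f+2\delta+2\nu)=\delta-4\nu\ge0,
\]
and $\zeta'-\zeta\le12\delta$ by (\ref{bounds}). Write
\begin{equation}\label{diff}
\zeta'-\zeta=r_1+Lr_2+L^2r_3,\qquad\Phi=|r_1|+|r_2|+r_3,
\end{equation}
with $0\le r_1,r_2<L$ and $0\le r_3\le6000P$. Initially $\Phi\le q/2+6000P$. The
integers $r_1,r_2,r_3$ will be updated so that (\ref{diff}) remains true and
$r_3\ge0$.

\emph{The pursuit.} For $n=q-1,\dots,2$ we make one round, which takes both
witnesses from period $n$ to period $n-1$. The gate $w$ is on in all these
periods. A round consists of four steps.
\begin{enumerate}
\item The late witness passes to the right edge of $\bar w$. The step is
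imposed, and has the form $d_i(a,0)+e$.
\item The early witness passes to the right edge of $\bar y$, by a lag that we
choose.
\item The early witness passes to the left edge of $y$. The step is imposed,
and has the form $d_j(a',0)+e'$.
\item The late witness passes to the left edge of $w$, by an offset $o\in O$
and a lag that we choose.
\end{enumerate}

Call the round \emph{free} if both witnesses start it in clear bins. In a free
round every choice leads to a safe bin. We then use the index $i$ in step 2 and
the index $j$ in step 4. The terms $20\langle\sigma\rangle$ of the two traces
cancel, and $\zeta'-\zeta$ changes by
\[
e'-e-o .
\]
If $\Phi>0$, take $o=e'-e+u$ with a suitable $u\in\{\pm1,\pm L,L^2\}$. This
offset lies in $O$, and it lowers $\Phi$ by 1.

If $\Phi=0$, replace step 4 by the link from the left edge of $y$, with index
$j$ and offset $o=e'-e$. This leads exactly to the bin reached by the early
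witness in step 3. That bin is active, whereas by Lemma~\ref{rule}(a) it is
silent. So $\Phi>0$ at the start of every free round.

In a round that is not free, take $o=0$ and any lags that lead to safe bins.
Then $r_3$ is unchanged, and $\Phi$ grows by at most $4\cdot40+2<200$.

The terms $L^2$ move the late witness by at most $12\delta$ in total. So it
stays within $50\delta$ of $f$, and Lemma~\ref{trace} applies throughout.

After period $q-1$, each trace is a sequence of $2q-3$ bins to which
Lemma~\ref{sparse} applies. Hence at most $4\cdot10^{-4}q$ rounds are not free.
At the end,
\[
\Phi\le q/2+6000P-(q-2)+201\cdot4\cdot10^{-4}q<0
\]
for large $q$, which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stage}]
Consider a backward chain of links between bursts that starts in a period later
than $q$. By Table~\ref{tab}, it enters period $q$ at the right edge of
$\bar y$ or at an edge of $\bar w$. The gate $w$ is off in that period. So the
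chain arrives at the left edge of $y$ in period $q$. By Lemma~\ref{chase},
there are two cases.

\emph{Case 1: this edge has no early witness with position at most
$f+2\delta$.} We claim that stage $k+1$ holds with phase $f+\delta$. Otherwise
some bin in $[Z+2E+\delta;\,Z+4E+\delta[$ is wrong for $[f+\delta;g+\delta]$. By
Lemma~\ref{rough}, it is not wrong for $[f-\delta;g+\delta]$. So it is an early
witness with position less than $f+\delta$, in one of the periods
$2q,\dots,4q-1$.

Trace it backward by Lemma~\ref{trace}. Since $o^*\ge0$, each step raises its
position by at most $\nu$. By (\ref{budget}) and (\ref{bounds}), the position
stays in $[f-\delta;f+2\delta]$. The trace reaches the left edge of $y$ in
period $q$, a contradiction.

\emph{Case 2: this edge has no late witness with position at least
$g-2\delta$.} If stage $k+1$ fails with phase $f-\delta$, we obtain in the same
way a late witness with position greater than $g-\delta$. At a right edge a
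late witness is active, so we may choose a move with offset 0. At a left edge
all links have offset 0. Hence the position stays in $[g-2\delta;g+\delta]$
along the trace, and we again reach a contradiction.
\end{proof}

\section{Results}
\subsection{Reliable computation}

\begin{theorem}\label{main}
Let the neuron satisfy C1--C3, and let the lines act as in Sec.~\ref{lines}.
Fix $0<\lambda_1\le\lambda_2$, a finite alphabet $\Sigma$ and a map
$F:\Sigma\times\Sigma\to\Sigma$. There is a number $m$ such that, for every
sufficiently large $q$, one can choose
\begin{itemize}
\item at most $m$ delays, the longest of which, $\Delta$, is of order $q^3$;
\item a reading rule, which assigns a word in $\Sigma^q$ to any record of spike
times of duration $3\Delta$;
\item for each initial word $W_{-1}\in\Sigma^q$, a set of writing intervals in
$[-3\Delta;0[$;
\end{itemize}
with the following property.

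Let the lines be empty at time $-3\Delta$. Let a Poisson stream with intensity
in $[\lambda_1;\lambda_2]$ be admitted during the writing intervals and at all
times $t\ge0$. Then, with probability at least $1-e^{-q/1000}$, simultaneously
for all $t\in[0;e^{q/2000}\Delta]$, the rule applied to the spikes in
$[t;t+3\Delta]$ returns the word $W_{k(t)}$ of the computation
(\ref{machine}), where
\[
k(t)=\bigl(1+O(1/q)\bigr)\,t/\Delta+O(1).
\]
The number $m$ and the implied constants depend only on the neuron,
$\lambda_1$, $\lambda_2$, $\Sigma$ and $F$.
\end{theorem}

\begin{proof}
Take the delays of Sec.~\ref{delays}, with $\ell$ and $h$ as fixed in
Sec.~\ref{faults}, and assume the event of Lemma~\ref{sparse}.

\emph{Writing.} Admit the stream in those bins $z\in[-2E;0[$ for which
$|z-\nu-cH|\le H$ for some $c\in C$. By C1, no negative bin is a false spike for
$[\nu;\nu]$. The stream is admitted in every bin of $[-2E;0[$ that could be a
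false gap for $[0;2\nu]$. By Lemma~\ref{back}(b), there is no such false gap.
So stage 0 holds with phase $f_0=0$.

\emph{Running.} By Proposition~\ref{stage}, stage $k$ holds with a phase $f_k$,
where $|f_{k+1}-f_k|=\delta$, as long as $Z_k=4kE+f_k$ does not exceed
$e^{q/1000}-5E$. Since $\Delta$ is polynomial in $q$, this covers the stated
range of times.

\emph{Reading.} Call a bin $z$ \emph{dense} if more than half of the bins in
$[z;z+H/10[$ are active. By Lemma~\ref{sparse}, all but a fraction $10^{-4}$ of
these bins are good and safe. For $z\in[Z_k;Z_{k+1}[$, Lemma~\ref{rough}
therefore gives two facts:
\begin{itemize}
\item $z$ is dense if $|z-f_k-cH|\le H/2$ for some $c\in C$;
\item $z$ is not dense if $|z-f_k-cH|\ge3H/2$ for all $c\in C$.
\end{itemize}
So the dense bins form groups, one for each burst. Each group has diameter less
than $3H$, and different groups are more than $6H$ apart.

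Take bins from two consecutive groups, which belong to bursts $c<c'$. Their
distance differs from $(c'-c)H$ by less than $3H+\delta$. Rounding it to a
multiple of $10H$ gives $c'-c$. Consecutive bursts belong to different gates,
so (\ref{sidon}) identifies both gates. The record thus shows which gates are
on in every period that it covers.

The absence of $w$ marks the periods divisible by $q$. A record of duration
$3\Delta$ covers a whole word, and the rule returns the first such word. The
word $W_k$ starts at time $k\ell\,(E+O(\delta))$, which gives the formula for
$k(t)$.
\end{proof}

A finite automaton sweeping a circular tape can simulate a Turing machine
confined to that tape. If $F$ is taken from a universal machine, then one
number $m$ serves for all programs and all sufficiently long tapes. The program
is then part of the initial word.

\subsection{Memory time}

\begin{theorem}\label{mem}
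Let the lines act as in Sec.~\ref{lines}.
\begin{itemize}
\item[(a)] For a neuron satisfying C1--C3 and for $0<\lambda_1\le\lambda_2$,
there are $m$ and $\kappa>0$ with the following property. For every
sufficiently large $\Delta$ there is a set of at most $m$ delays, none longer
than $\Delta$, such that
\[
T_{\rm mem}\ge\exp(\kappa\Delta^{1/3})\qquad
\text{for all}\ \lambda\in[\lambda_1;\lambda_2].
\]
\item[(b)] For the BN with $(m+1)\lambda\tau<1$, one has
$T_{\rm mem}=O(\Delta\ln\Delta)$ as $\Delta\to\infty$, uniformly over all sets
of at most $m$ delays not longer than $\Delta$.
\item[(c)] For the BN with any $\lambda>0$ and any finite set of delays not
longer than $\Delta$, one has
$T_{\rm mem}\le(\Delta+\tau)\lceil e^{\lambda(\Delta+\tau)}\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Theorem~\ref{main} with $\Sigma=\{0,1\}$, $F(\xi,\xi')=\xi'$, and the
largest $q$ whose delays do not exceed $\Delta$. This $q$ is of order
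$\Delta^{1/3}$. Write two different words. Up to the time limit of that
theorem, the reading rule recovers each of them with probability at least
$1-e^{-q/1000}$. So the two distributions of the subsequent output are at
distance greater than $1/2$. The written states are random, but by convexity
of the total variation distance the same bound holds for some pair of fixed
states.

(b) Put $\Delta'=\Delta+\tau$ and $\rho=(m+1)\lambda\tau$. Drive two copies of
the system by the same stream from time 0 on. Call an input moment
\emph{discordant} if exactly one copy fires at it.

Whether the BN fires at time $t$ is determined by the input impulses, the
earlier spikes and the inhibitory impulses in $[t-\tau;t]$. So a discordant
moment $t>\Delta'$ has a discordant predecessor in $[t-\tau;t[$, or in one of
the intervals $[t-\Delta_i-\tau;\,t-\Delta_i]$.

A discordant moment in $]k\Delta';(k+1)\Delta']$ therefore starts a decreasing
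chain with $k$ such predecessors. For a Poisson stream, the expected number of
these chains is at most $\lambda\Delta'\rho^k$. Hence the outputs differ after
time $k\Delta'$ with probability at most $\lambda\Delta'\rho^k/(1-\rho)$. This
is below $1/2$ for some $k=O(\ln\Delta)$.

(c) An interval of length $\Delta'$ without input leaves the BN and all lines
empty in both copies. Among $\lceil e^{\lambda\Delta'}\rceil$ consecutive
intervals of this length, at least one has no input with probability at least
$1-1/e$.
\end{proof}

\section{Discussion}

The inhibition used here is the instantaneous reset of \cite{VK}. The model
differs from that paper in the number of lines and in their capacity. Only
C1--C3 enter Theorem~\ref{main}, so the effect does not depend on how the neuron
integrates its input. This agrees with the observation in \cite{VK} that the BN
and the LIF neuron respond to feedback in similar ways. Condition C2 cannot be
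dropped, since a neuron that fires at every input impulse ignores the feedback.

Parts (a) and (b) of Theorem~\ref{mem} apply to one and the same BN with one
and the same family of delays. At low input intensity, its memory lasts for
$O(\ln\Delta)$ passes through the longest line. For
$\lambda\in[\lambda_1;\lambda_2]$, it lasts for a stretched exponential number
of passes. In this sense the neuron undergoes a phase transition, with $\Delta$
in the role of system size. For the values $\lambda=10$~s$^{-1}$ and
$\tau=10$~ms used in \cite{VK}, any set of at most eight lines is in the regime
of fast forgetting.

The result is one of principle. The number of lines given by the proof is far
beyond anything physiological, and the delays are finely tuned. We do not know
the smallest number of lines that suffices. For the BN, the best exponent in
Theorem~\ref{mem}(a) lies between $1/3$ and 1, and we have not determined it. We
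have not shown that the pattern of bursts forms from an arbitrary initial
state, or that it prevails in the stationary regime. Nothing is claimed for
lines that carry only one impulse.

\subsection{Conclusions}

A Poisson-driven neuron with threshold at least 2 can store and process data
reliably through a fixed number of suitably chosen inhibitory feedback lines of
unlimited capacity. Once the data are written, it needs no outside timing
signal. Lengthening the delays alone increases both the amount of data and the
reliability. For such a neuron, the firing pattern depends on the initial state
over a time exponential in $\Delta^{1/3}$. A description by stationary
statistics alone does not capture this behavior.

\appendix
\section{}

Here we prove Lemma~\ref{sparse}.

\subsection{Unfolding the time axis}

Let
\[
\Gamma=\{(z,x)\in\mathbb Z\times\mathbb Z^2:\
z\equiv\langle x\rangle \pmod{L^2}\}.
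\]
We call its elements \emph{sites}. The numbers $H$ and $\delta$ are multiples of
$L^2$. So a step $s$ lifts to $(s,x)\in\Gamma$, with $x$ as in (\ref{step}). The
number 1 lifts to $(1,(1,0))$. Two sites are adjacent if they differ by such a
lift, up to sign. A site is called marked, bad or clear if its bin is. The
degrees in $\Gamma$ and in the graph of bins are at most some $M$ that does not
depend on $q$.

If $x\ne0$ and $L^2$ divides $\langle x\rangle$, then
$\max(|x_1|,|x_2|)\ge L$. In particular, the lift of a step is unique. Put
$L_0=\lfloor L/100\rfloor$. Adjacent sites differ by at most 24 in each
coordinate of $x$. So a connected set of at most $4L_0$ sites projects
one-to-one onto a connected set of bins.

\subsection{A bad site requires many marks}

We show that \emph{every bad site lies in a finite connected set of sites of
which at least a fraction $10^{-3}$ is marked}. This is a version of Toom's
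contour estimate \cite{Toom}; compare the explanation trees of
\cite{BS,Gacs95}.

Define on $\Gamma$ the functions
\[
\psi_1=x_2-2x_1,\qquad\psi_2=x_1-2x_2,\qquad\psi_3=x_1+x_2 .
\]
Their sum is zero. Also $\psi_i(\sigma_i)=-2$, and $\psi_i(\sigma_j)=1$ for
$j\ne i$.

Let $b$ be a bad site that is not marked. By the definition of bad bins, we can
choose three bad sites $\pi_1b,\pi_2b,\pi_3b$. Here $\pi_ib$ is obtained from
$b$ by subtracting the lift of a lag $d_i(a,o)$ and the lift of a step. An
offset contributes at most 7 to any $\psi_j$ in absolute value, and the term $e$
at most 2. Hence, for all $i$ and $j$,
\begin{equation}\label{gain}
\psi_i(\pi_ib)-\psi_i(b)\ge40-20-16\ge1,\qquad
|\psi_j(\pi_ib)-\psi_j(b)|\le100 .
\end{equation}
Join $b$ to each $\pi_ib$ by an \emph{arrow}.

Fix a bad site and follow arrows from it, stopping at marked sites. Only
finitely many sites are reached, because $z$ decreases and no bin before $-2E$
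is bad. Add these sites one at a time, in order of increasing $z$, and consider
the components formed by the arrows, taken without direction.

We claim that for any three sites $u_1,u_2,u_3$ of one component, not
necessarily distinct, that component has an arrow-connected subset $Y$ which
contains them and satisfies
\begin{equation}\label{toom}
\sum_{i=1}^3\psi_i(u_i)+|Y|-1\le302\,(\mu(Y)-1).
\end{equation}
Here $\mu(Y)$ is the number of marked sites in $Y$.

A newly added marked site is a component by itself, and both sides of
(\ref{toom}) vanish. Suppose that an unmarked site $b$ is added, and take a
triple in its component. Put $u_i'=\pi_ib$ if $u_i=b$, and $u_i'=u_i$ otherwise.
By (\ref{gain}), each replacement raises the sum in (\ref{toom}) by at least 1.

If all $u_i'$ lie in one old component, take the set $Y$ for them, and add $b$
if a replacement was made. Then (\ref{toom}) holds.

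Otherwise the $u'_i$ lie in $k\in\{2,3\}$ old components. Each of these
contains one of the sites $\pi_1b,\pi_2b,\pi_3b$. Call that site $b_j$ in the
$j$th component. Form a triple in this component by keeping those $u_i'$ that
lie in it and replacing the others by $b_j$. Let $Y_j$ be the set given by
induction. It contains $b_j$.

Each index $i$ is replaced in exactly $k-1$ components. Since
$\sum_i\psi_i(b)=0$, (\ref{gain}) shows that the sums for the $k$ new triples
add up to at least $\sum_i\psi_i(u_i)-300(k-1)$. For
$Y=\{b\}\cup Y_1\cup\dots\cup Y_k$, the left side of (\ref{toom}) is therefore
at most
\[
302\sum_{j=1}^k(\mu(Y_j)-1)+300(k-1)+k\le302\,(\mu(Y)-1).
\]
This proves the claim.

Now take all $u_i$ equal to the given bad site. Then $|Y|\le302\mu(Y)$. Each
arrow is a path of length two in $\Gamma$. Adding the middle sites for a
spanning tree of $Y$ gives a connected set with at most $604\mu(Y)$ sites, as
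required. All its bins lie between $-2E$ and the bin of the given site.

\subsection{Large connected sets have few marks}

Put $M_1=2|\mathcal D|+2$. A bin is marked with probability at most
$M_1\varepsilon$, and this event depends on the stream in at most $M_1$ bins.
Among any $k$ bins one can therefore find at least $k/M_1^2$ whose marks are
independent. So $k$ given bins are all marked with probability at most
$\varepsilon_1^k$, where $\varepsilon_1=(M_1\varepsilon)^{1/M_1^2}$.

Put $\gamma=10^{-10}/P$. Choose $\varepsilon_0$ so that
$2M^2\varepsilon_1^{\gamma}\le1/4$ whenever $\varepsilon\le\varepsilon_0$. A
given bin lies in at most $M^{2j}$ connected sets of $j$ bins, and each of them
has $2^j$ subsets.

Consider the event that some connected set of at least $L_0$ bins in
$[-2^{L_0};2^{L_0}]$ has a marked fraction greater than $\gamma$. For large $q$,
its probability is at most
\[
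3\cdot2^{L_0}\sum_{j\ge L_0}4^{-j}=4\cdot2^{-L_0}\le e^{-q/1000}.
\]
Assume that this event does not occur. All the bins used below lie in the
stated range.

Then \emph{every finite connected set of more than $L_0$ sites over this range
has a marked fraction at most $2\gamma$}. To see this, split a spanning tree into
edge-disjoint subtrees, each with between $L_0$ and $3L_0$ edges. This can be
done by repeating the following operation while more than $3L_0$ edges remain:
take a deepest vertex with at least $L_0$ edges below it, and cut off some of
its branches with between $L_0$ and $2L_0$ edges in total. Each subtree
projects one-to-one, so its marked fraction is at most $\gamma$. The numbers of
vertices of the subtrees add up to at most twice the size of the set.

\subsection{Counting the bins that are not clear}

Let $S$ be as in Lemma~\ref{sparse}, and lift it to a path in $\Gamma$. Any ball
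of radius $r\ge1$ in $\Gamma$ contains at most $14Pr$ sites of this path. We
check this for the two kinds of sets.

For a run of consecutive bins, $x_1$ grows by 1 along the path, so the ball
contains at most $48r+1$ of its sites.

For a sequence of steps, note that every step is within $3PH$ of 0 or of $E$.
So the bins of the ball lie within $3PHr$ of one residue class modulo $E$. The
path spans at most $E$ bins, and hence meets this set within two intervals of
length $6PHr$. Its bins are at least $H$ apart, so the ball contains at most
$2(6Pr+1)$ of them.

Each site of $S$ that is not clear is within distance 3 of a bad site. It
therefore lies in a connected set with marked fraction at least $1/4000$. Go
through these sets in order of decreasing size, and keep each one that is
disjoint from those already kept. Let $K$ be the total size of the kept sets.

Every site of $S$ that is not clear lies within distance $2|Y|$ of a fixed site
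of some kept set $Y$. So there are at most $28PK$ such sites.

The union of $S$ with the kept sets is connected and has more than $L_0$ sites.
Hence
\[
K/4000\le2\gamma\,(|S|+K),
\]
which gives $K\le16000\gamma|S|$. The number of bins of $S$ that are not clear
is thus at most $448000P\gamma|S|<10^{-4}|S|$. This proves Lemma~\ref{sparse}.

\begin{thebibliography}{00}

\bibitem{Bacci}
A.~Bacci, J.R.~Huguenard and D.A.~Prince,
Functional autaptic neurotransmission in fast-spiking interneurons: a novel
form of feedback inhibition in the neocortex,
J. Neurosci. 23 (2003) 859--866.

\bibitem{BS}
P.~Berman and J.~Simon,
Investigations of fault-tolerant networks of computers,
in: Proc. 20th ACM Symposium on Theory of Computing, 1988, pp.~66--77.

\bibitem{Cai}
W.~Cai, H.~Sun, Q.~Tang, S.~Mao, Z.~Wang, J.~He, D.~Chen, D.~Yao and D.~Guo,
Reconstructing spiking neural networks using a single neuron with autapses,
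arXiv:2603.24692 (2026).

\bibitem{Foss}
J.~Foss, A.~Longtin, B.~Mensour and J.~Milton,
Multistability and delayed recurrent loops,
Phys. Rev. Lett. 76 (1996) 708--711.

\bibitem{Gacs95}
P.~G\'acs,
A new version of Toom's proof,
Technical report, Computer Science Department, Boston University, 1995.

\bibitem{Gacs01}
P.~G\'acs,
Reliable cellular automata with self-organization,
J. Stat. Phys. 103 (2001) 45--267.

\bibitem{GR}
P.~G\'acs and J.~Reif,
A simple three-dimensional real-time reliable cellular array,
J. Comput. System Sci. 36 (1988) 125--147.

\bibitem{GP}
G.~Giacomelli and A.~Politi,
Relationship between delayed and spatially extended dynamical systems,
Phys. Rev. Lett. 76 (1996) 2686--2689.

\bibitem{HMM}
A.E.~Holroyd, I.~Marcovici and J.B.~Martin,
Percolation games, probabilistic cellular automata, and the hard-core model,
Probab. Theory Related Fields 174 (2019) 1187--1217.

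\bibitem{KV}
K.~Kravchuk and A.~Vidybida,
Firing statistics of inhibitory neuron with delayed feedback. II. Non-Markovian
behavior, arXiv:1210.3229 (2012).

\bibitem{Maass}
W.~Maass,
On the computational power of noisy spiking neurons,
in: Advances in Neural Information Processing Systems 8, 1995, pp.~211--217.

\bibitem{MJV}
R.~Magen, N.~Joshi and G.~Vardi,
The surprising expressivity of a single neuron with autoregressive
chain-of-thought, arXiv:2610.17283 (2026).

\bibitem{Neumann}
J.~von Neumann,
Probabilistic logics and the synthesis of reliable organisms from unreliable
components, in: C.E.~Shannon and J.~McCarthy (Eds.), Automata Studies,
Princeton University Press, 1956, pp.~43--98.

\bibitem{SV}
O.~Shchur and A.~Vidybida,
Distribution of interspike intervals of a neuron with inhibitory autapse
stimulated with a renewal process, arXiv:2110.11161 (2021).

\bibitem{Stelzer}
F.~Stelzer, A.~R\"ohm, R.~Vicente, I.~Fischer and S.~Yanchuk,
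Deep neural networks using a single neuron: folded-in-time architecture using
feedback-modulated delay loops, arXiv:2011.10115 (2020).

\bibitem{Toom}
A.L.~Toom,
Stable and attractive trajectories in multicomponent systems,
in: R.L.~Dobrushin and Ya.G.~Sinai (Eds.), Multicomponent Random Systems,
Dekker, New York, 1980, pp.~549--575.

\bibitem{VK}
A.K.~Vidybida and K.G.~Kravchuk,
Firing statistics of inhibitory neuron with delayed feedback. I. Output ISI
probability density, arXiv:1107.3410 (2011).

\bibitem{VS}
A.~Vidybida and O.~Shchur,
Relation between firing statistics of spiking neuron with delayed fast
inhibitory feedback and without feedback, arXiv:1712.00359 (2017).

\bibitem{YG}
S.~Yanchuk and G.~Giacomelli,
Pattern formation in systems with multiple delayed feedbacks,
Phys. Rev. Lett. 112 (2014) 174103.

\end{thebibliography}
\end{document}
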